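# The Computational Cost of Optimality in Outlier Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outlier hypothesis testing problem of Zhou, Wei and Hero, in which at most $T<M/2$ of $M$ sequences over a finite alphabet $\mathcal X$ are outliers with unknown, possibly different distributions. Their test is optimal under the generalized Neyman–Pearson criterion in both the second-order and the large deviations regimes, but it examines exponentially many hypotheses. We show that the two regimes differ computationally. Second-order optimality is attained with $O(M^3|\mathcal X|)$ operations on the empirical distributions, where the implied constant is absolute but large. In contrast, when the alphabet is part of the input and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time test attains the optimal false reject exponent for all thresholds and distributions with polynomially bounded finite-length corrections. The positive result comes from locating the most confusable wrong hypothesis. With exactly $T$ outliers, a single swap is most confusable for all distributions if and only if $(M-T)^{T-1}\ge T^T$.

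## I. Introduction

In outlier hypothesis testing [1], most of $M$ observed sequences follow one unknown nominal distribution, and the goal is to find the others. Zhou, Wei and Hero [2], [3] allow the outliers to have different distributions and allow the test to reject. They require the misclassification and false alarm probabilities to decay at a prescribed exponential rate under all distributions. Subject to this, they determine both the second-order behavior and the exponent of the smallest false reject probability.

One test attains both limits. It scores every candidate set of outliers and accepts the best set if the *second smallest* score exceeds a threshold. On typical data the best set is easy to find, but the test must also rule out all of its competitors. We therefore ask: which wrong hypothesis is the runner-up, and does either kind of optimality require a hard search for it?

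### A. Main Contributions

Firstly, we locate the runner-up when exactly $T$ outliers are present (Theorem 1). It can always be obtained by swapping one outlier with one nominal sequence if and only if $M-2T$ reaches a threshold equal to $\log T+o(1)$. Below this threshold, and for large $M$, its set of missed outliers belongs to an explicit list of $O(M^2)$ sets.

Secondly, we give a test that is second-order optimal for all $M$, $T$ and $\mathcal X$ and uses $O(M^3|\mathcal X|)$ operations (Theorem 2). Its guarantee is non-asymptotic and uniform over the distributions. It also has the optimal false reject exponent for thresholds close to the first-order limit.

Thirdly, we show that attaining the optimal exponent at *all* thresholds, with polynomial finite-length corrections, is NP-hard under randomized reductions when the alphabet may grow (Theorem 3). This applies to every test, whatever statistic it uses.

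### B. Related Works

Low-complexity tests were introduced by Bu, Zou and Veeravalli [4] and developed by Diao, Wang and Zhou [5] and by Zhu and Zhou [6]. These tests are proved exponentially consistent, but are not shown to reach either limit of [2]. Geiger *et al.* [7] efficiently attain the known-distribution exponent for a known number of identically distributed outliers and no reject option. They need either a growing $M$ with $T=o(M)$, or a weaker "typical" exponent. We know of no earlier hardness result for error exponents in this problem. In another model, Moitra and Wein [8] obtain limits on the error tradeoff of efficient tests from a low-degree conjecture.

Several of our tools have precedents. Lemma 2 is Gutman's argument [9], also used in [3], [10]. Lemma 1(a) compares the mutual information of a binary-input channel under two priors. The Z-channel is known to be extremal in such comparisons [11], and we claim no novelty for that step. Minimizing the score is a Kullback–Leibler version of the minimum-variance subset problem, for which Voronoi methods are available in fixed dimension [12], [13]. The exponent in our running time does not depend on the dimension.

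## II. Problem Formulation and Test Design

### A. Problem Formulation

Logarithms are natural and $|\mathcal X|\ge2$. Fix $1\le T<M/2$ and put $m:=M-T$. In [2], $T=\lceil M/2\rceil-1$. Let $\mathcal S$ consist of the nonempty subsets of $[M]$ of size at most $T$.

We observe $M$ independent sequences of length $n$, the $i$-th being i.i.d. from $P_i$. The entries of $\mathbf P=(P_1,\dots,P_M)$ are unknown and have a common support. Under $\mathrm H_{\mathcal B}$, $\mathcal B\in\mathcal S$, we have $P_i=P_{\rm N}$ exactly when $i\notin\mathcal B$. Under $\mathrm H_{\rm r}$, all $P_i$ are equal. A possibly randomized test $\phi_n$ has error probabilities
$$\beta_{\mathcal B}=\mathbb P_{\mathcal B}\{\phi_n\notin\{\mathrm H_{\mathcal B},\mathrm H_{\rm r}\}\},\qquad \zeta_{\mathcal B}=\mathbb P_{\mathcal B}\{\phi_n=\mathrm H_{\rm r}\},\qquad \mathrm P_{\rm fa}=\mathbb P_{\rm r}\{\phi_n\ne \mathrm H_{\rm r}\}.$$
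We call it **$\lambda$-valid** if $\beta_{\mathcal B}\le e^{-n\lambda}$ and $\mathrm P_{\rm fa}\le e^{-n\lambda}$ for all $\mathcal B$ and all distributions.

For distributions $Q_i$ with weights $w_i\ge0$ and weighted mean $\bar Q$, define
$$G(w_1\times Q_1,w_2\times Q_2,\dots):=\sum_iw_iD(Q_i\|\bar Q).$$
For $U\subseteq[M]$, let $\mathbf Q_U$ be the family $(Q_i)_{i\in U}$ with unit weights, and let $\bar Q_U$ be its mean. The score of $\mathcal C\in\mathcal S$ is $G_{\mathcal C}(\mathbf Q):=G(\mathbf Q_{[M]\setminus\mathcal C})$. With $D(\mathbf Q\|\mathbf P):=\sum_iD(Q_i\|P_i)$, the first-order limit and the false reject exponent of [2] are
$$\mathrm{GD}(\mathcal B,\mathbf P):=\min_{\mathcal C\ne\mathcal B}G_{\mathcal C}(\mathbf P),$$
$$\mathrm{LD}_{\mathcal B}(\lambda,\mathbf P):=\min\{D(\mathbf Q\|\mathbf P):\ G_{\mathcal C}(\mathbf Q)\le\lambda\text{ for at least two }\mathcal C\in\mathcal S\}.$$

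Put $\delta_n:=M|\mathcal X|\log(n+1)/n$ and $\lambda':=\lambda+\delta_n$. The exhaustive test $\Psi_n$ of [2] evaluates all scores at the tuple of observed types. It rejects if two scores are at most $\lambda'$, and otherwise outputs a minimizer. We break ties arbitrarily.

### B. A Polynomial-Time Test

Let $J_a(A,R):=G(1\times A,a\times R)$, the generalized Jensen–Shannon divergence [9], [10], and write $J:=J_{m-1}$.

Given $\mathbf Q$, a set $\mathcal B$ of size $T$ and $c\in\mathcal B$, let $\mathcal F_c$ consist of the $\min\{T,\lfloor\log_2m\rfloor\}$ indices $j\in\mathcal B$ with the largest values of $J(Q_j,Q_c)$. The **list** $\mathcal L(\mathcal B,\mathbf Q)$ consists of

- the singletons in $\mathcal B$, and
- the nonempty sets $\mathcal B\setminus O$ with $O\subseteq\mathcal F_c$ for some $c\in\mathcal B$.

It has at most $T(m+1)$ members. For disjoint $L,K\subseteq[M]$ with $|K|=k$, define
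$$\gamma(L,K):=\frac1k\sum_{i\in K}G(\mathbf Q_L,\,k\times Q_i).$$

Let $\theta:=\lambda/\log^2M$, and let $M_0$ be a sufficiently large absolute constant. For $M<M_0$, set $\Phi_n:=\Psi_n$. Otherwise $\Phi_n$ acts on the observed types $\mathbf Q$ as follows.

1. For each $i$, form $N_i:=\{j:J_1(Q_i,Q_j)\le\theta\}$. Select one of these sets, $N$, with $|N|=m$ and $G(\mathbf Q_N)\le\theta$. If there is none, reject.
2. Put $\mathcal B:=[M]\setminus N$ and form $\mathcal L(\mathcal B,\mathbf Q)$.
3. Output $\mathrm H_{\mathcal B}$ if $\gamma(L,K)>\lambda'$ for every listed $L$ and every $K\subseteq N$ of size $m-|L|$. Otherwise reject.

### C. Discussions

The minimum over $K$ in Step 3 is the mean of the $k$ smallest of $m$ numbers. Each listed set thus costs $O(M|\mathcal X|)$ operations, and the test costs $O(M^3|\mathcal X|)$. We count arithmetic operations, comparisons and logarithms. Every value of $G$ involved is $1/n$ times the logarithm of a rational number of polynomial length, so the count hides no excessive precision.

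The criterion is informative only when $|\mathcal B|=T$. If $|\mathcal B|<T$, then $G_{\mathcal C}(\mathbf P)=0$ for $\mathcal C\supsetneq\mathcal B$. Hence $\mathrm{GD}=\mathrm{LD}_{\mathcal B}=0$, contrary to the positivity asserted in [2, Sec. II-C]. No test avoids this. Such a $\mathbf P$ is a limit of tuples allowed under $\mathrm H_{\mathcal C}$, so a $\lambda$-valid test outputs $\mathrm H_{\mathcal B}$ with probability at most $e^{-n\lambda}$. Therefore
$$\zeta_{\mathcal B}\ge1-2e^{-n\lambda}\qquad\text{if }|\mathcal B|<T.\tag{1}$$
This is why we keep $T$ as a free parameter.

## III. Main Results

### A. Preliminaries

Extend $D$ to nonnegative vectors by summing $d(x\|y):=x\log(x/y)-x+y$ over the letters. Then
$$(\sqrt x-\sqrt y)^2\le d(x\|y)\le(x-y)^2/y.\tag{2}$$
In particular, the Hellinger distance $h(A,R):=\|\sqrt A-\sqrt R\|_2$ satisfies $h^2\le D$. We use three standard facts.

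- **(G1)** $G=\min_{Z\ge0}\sum_iw_iD(Q_i\|Z)$, letter by letter. Hence $G$ is nondecreasing and concave in the weights.
- **(G2)** $G$ is jointly convex in the distributions.
- **(G3)** Replacing a subfamily by its mean, with the same total weight, lowers $G$ by exactly the value of $G$ on that subfamily.

Together they give
$$G(\mathbf Q_L,k\times\bar Q_K)\le\gamma(L,K)\le G(\mathbf Q_{L\cup K})=G(\mathbf Q_L,k\times\bar Q_K)+G(\mathbf Q_K).\tag{3}$$
If $|\mathcal B|=T$, every $\mathcal C\ne\mathcal B$ lies in a set of size $T$ other than $\mathcal B$, whose score is no larger. So only competitors of size $T$ need to be considered.

**Lemma 1.** *Let $A,R,R'$ be distributions and $a>0$.*

*(a) $J_a(A,R)/\log(1+a)$ is nonincreasing in $a$. It is strictly decreasing if $A\ne R$ have the same support.*

*(b) $\frac a{1+a}h^2(A,R)\le J_a(A,R)\le\big(2+\sqrt{\log(1+a)}\big)^2h^2(A,R)$.*

*(c) For $a\ge1$, $\sqrt{J_a(A,R)}\le\sqrt{J_{9a}(A,R')}+3\sqrt a\,h(R,R')$.*

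**Lemma 2.** *(a) A test is $\lambda$-valid if it outputs $\mathrm H_{\mathcal B}$ only when $G_{\mathcal C}(\mathbf Q)>\lambda'$ for all $\mathcal C\ne\mathcal B$.*

*(b) If $\phi_n$ is $\lambda$-valid and $G_{\mathcal C}(\mathbf Q)\le\lambda-2\delta_n$, then $\Pr\{\phi_n\notin\{\mathrm H_{\mathcal C},\mathrm H_{\rm r}\}\mid\text{types }\mathbf Q\}\le1/n$.*

Both lemmas are proved in Appendix A.

### B. Second-Order Asymptotics

We begin with the hypotheses that attain $\mathrm{GD}$.

**Theorem 1.** *Let $|\mathcal B|=T$ and let $\mathbf P$ be allowed under $\mathrm H_{\mathcal B}$.*

*(i) If $|\mathcal C|=T$ and $l:=|\mathcal B\setminus\mathcal C|\ge1$, then*
$$G_{\mathcal C}(\mathbf P)\ge\frac{\log(m/l)}{\log m}\sum_{j\in\mathcal B\setminus\mathcal C}J(P_j,P_{\rm N}),\tag{4}$$
*and the constant is best possible.*

*(ii) The identity $\mathrm{GD}(\mathcal B,\mathbf P)=\min_{j\in\mathcal B}J(P_j,P_{\rm N})$ holds for all such $\mathbf P$ if and only if*
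$$(M-T)^{T-1}\ge T^T.\tag{5}$$

*(iii) If $M\ge M_0$, every $\mathcal C\ne\mathcal B$ of size $T$ that attains $\mathrm{GD}(\mathcal B,\mathbf P)$ has $\mathcal B\setminus\mathcal C\in\mathcal L(\mathcal B,\mathbf P)$.*

The proof is in Appendix B. Note that $J(P_j,P_{\rm N})$ is the score of a single swap. Condition (5) reads $M\ge2T+\log T+o(1)$; for $T=100$ it is $M\ge205$. For the choice of $T$ in [2], it holds only when $M\in\{3,4,6\}$. Part (iii) describes the alternative: all but logarithmically many outliers pose as the nominal majority.

**Theorem 2.** *For all $M,T,\mathcal X,n$ and $\lambda>0$, the test $\Phi_n$ is $\lambda$-valid and uses $O(M^3|\mathcal X|)$ operations on the types. The following hold for every $\mathcal B\in\mathcal S$ and every $\mathbf P$ allowed under $\mathrm H_{\mathcal B}$.*

*(i) If $2\delta_n\le\lambda/\log^2M$, then for every $(\lambda+5\delta_n)$-valid test $\phi_n$,*
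$$\zeta_{\mathcal B}(\Phi_n)\le\zeta_{\mathcal B}(\phi_n)+3/n.$$

*(ii) $\zeta_{\mathcal B}(\Phi_n)\le\exp\big(n\delta_n-n\min\{\mathrm{LD}_{\mathcal B}(\lambda+\delta_n,\mathbf P),\ \lambda/\log^2M\}\big)$.*

The proof is in Appendix C. For fixed $M$ and $\mathcal X$, the shift in (i) is $O(\log n/n)$. It affects neither the constant term nor the $n^{-1/2}$ term of the best threshold, so $\Phi_n$ is second-order optimal.

By compactness, $\mathrm{LD}_{\mathcal B}$ is right-continuous in $\lambda$. Part (ii) thus gives the optimal exponent whenever $\mathrm{LD}_{\mathcal B}(\lambda,\mathbf P)\le\lambda/\log^2M$. For $|\mathcal B|=T$, this covers an interval of thresholds below $\mathrm{GD}$. Indeed, mixing every $P_i$ with a little $P_{\rm N}$ and using (G2) shows that $\mathrm{LD}_{\mathcal B}\to0$ as $\lambda\uparrow\mathrm{GD}$.

Our $M_0$ is very large and we have not optimized it. Under (5) it is not needed. Define $\Phi_n'$ as follows. For each $i$, collect the $m$ indices nearest to $i$ in $J_1$. Let $N$ be the collection with the smallest $G(\mathbf Q_N)$, and let $\mathcal B$ be its complement. Output $\mathrm H_{\mathcal B}$ if all singletons pass Step 3 and
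$$G(l\times Q_j,(m-l)\times Q_i)>\lambda'\quad\text{for all }i\in N,\ j\in\mathcal B,\ l\in\{2,T\}.\tag{6}$$
Otherwise reject.

**Corollary 1.** *Let $T\ge2$ and let (5) hold. Then $\Phi_n'$ is $\lambda$-valid and uses $O(M^2|\mathcal X|)$ operations. If $|\mathcal B|=T$, $\mathbf P$ is fixed and $\lambda=\lambda_n\to\mathrm{GD}(\mathcal B,\mathbf P)$, then $\zeta_{\mathcal B}(\Phi_n')\le\zeta_{\mathcal B}(\phi_n)+o(1)$ for all $(\lambda_n+5\delta_n)$-valid tests $\phi_n$.*

### C. Large Deviations

A purely asymptotic requirement cannot be hard, since a test could wait until $n\ge2^M$ and then search exhaustively. We therefore bound the finite-length correction. Fix any $c_1,c_2>0$ and put $\rho_n:=(M|\mathcal X|)^{c_1}n^{-c_2}$. Call a test **exponent-optimal** if it is $\lambda$-valid and
$$\zeta_{\mathcal B}\le\exp\big(n\rho_n-n\,\mathrm{LD}_{\mathcal B}(\lambda+\rho_n,\mathbf P)\big)\quad\text{for all }\mathcal B,\mathbf P.\tag{7}$$
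By the method of types, $\Psi_n$ has this property with $(c_1,c_2)=(1,1/2)$.

**Theorem 3.** *Suppose that a randomized polynomial-time algorithm, given $T$, $\mathcal X$, a rational $\lambda>0$ and the sequences, implements an exponent-optimal test. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if the algorithm is required to work only when $M=2T+1$, or only when (5) holds.*

The proof is in Appendix D. In particular, $\Psi_n$ has no polynomial-time implementation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Theorem 1 exploits the fact that, on typical data, the nominal types nearly coincide. In our reduction, a few nominal sequences undergo a large deviation and imitate the outliers. Whether these data may be rejected then depends on the maximum cut of a graph. The reduction uses growing alphabets and small thresholds, and the loss it forces is inverse polynomial. It does not exclude efficient approximation of the exponent.

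## IV. Conclusion

We located the most confusable hypothesis in outlier hypothesis testing and used it to attain second-order optimality in polynomial time. We also showed that exponent optimality in the sense of (7) is NP-hard over growing alphabets. It remains open whether hardness persists for identically distributed outliers, or when $T/M$ is bounded away from $1/2$.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1(a).* Put $t=\log(1+a)$ and $\alpha=e^{-t}$. Differentiation gives
$$\frac{\mathrm dJ_a}{\mathrm dt}=\frac{D(R\,\|\,R+\alpha(A-R))}{\alpha}.$$
The numerator is convex in $\alpha$ and vanishes at $0$, so the ratio is nondecreasing in $\alpha$. Thus $J_a$ is concave in $t$, and it tends to $0$ as $t\downarrow0$. This proves the monotonicity. If $A\ne R$ have the same support, the convexity is strict, and so is the conclusion.

*Lemma 1(b).* By (2), $J_a\ge\min_Z\{h^2(A,Z)+ah^2(R,Z)\}=\frac a{1+a}h^2(A,R)$.

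For the upper bound, consider a letter with masses $x$ under $A$ and $y$ under $R$. If $\sqrt x\le(1+\sqrt t)\sqrt y$, then by (G1) and (2) it contributes at most
$$d(x\|y)\le(2+\sqrt t)^2(\sqrt x-\sqrt y)^2.$$
Otherwise $z=(x+ay)/(1+a)\ge\max\{y,x/(1+a)\}$, and the letter contributes
$$x\log\frac xz+ay\log\frac yz\le xt\le(1+\sqrt t)^2(\sqrt x-\sqrt y)^2.$$

*Lemma 1(c).* Let $\Lambda(R):=\min_{Z\ge0}\{D(A\|Z)+9a\,h^2(R,Z)\}$. Then $\Lambda(R')\le J_{9a}(A,R')$, and the triangle inequality gives
$$\sqrt{\Lambda(R)}\le\sqrt{\Lambda(R')}+3\sqrt a\,h(R,R').$$
The derivative of the objective in $z=\sqrt{Z(x)}$ is at most $2z+18a(z-\sqrt{R(x)})$, which is negative for $z<\sqrt{R(x)}/2$. So the minimizer satisfies $Z\ge R/4$, and (2) gives $D(R\|Z)\le9h^2(R,Z)$. By (G1), $J_a(A,R)\le\Lambda(R)$. ∎

*Lemma 2.* The method of types gives, for a set $\mathcal E$ of type tuples and a single type tuple $\mathbf Q$,
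$$\mathbb P(\mathcal E)\le e^{n\delta_n-n\min_{\mathcal E}D(\cdot\|\mathbf P)},\qquad\mathbb P(\mathbf Q)\ge e^{-n\delta_n-nD(\mathbf Q\|\mathbf P)}.\tag{8}$$
By (G1), $D(\mathbf Q\|\mathbf P)\ge G_{\mathcal C}(\mathbf Q)$ under $\mathrm H_{\mathcal C}$ and under $\mathrm H_{\rm r}$. In (a), any misclassification or false alarm thus forces $D(\mathbf Q\|\mathbf P)>\lambda'$, and (8) applies.

For (b), take $P_j=Q_j$ on $\mathcal C$ and $P_i=\bar Q_{[M]\setminus\mathcal C}$ elsewhere. This is a limit of tuples allowed under $\mathrm H_{\mathcal C}$, so $\beta_{\mathcal C}\le e^{-n\lambda}$ at $\mathbf P$. Also $D(\mathbf Q\|\mathbf P)=G_{\mathcal C}(\mathbf Q)$. By (8), the conditional probability in (b) is at most $e^{-n\delta_n}\le1/n$. It does not depend on $\mathbf P$, because the data are uniform on their type classes. ∎

## Appendix B. Proof of Theorem 1

Let $\psi(l):=l\log(m/l)$, a concave function.

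*(i)* Put $L=\mathcal B\setminus\mathcal C$ and $k=m-l$. Concavity in the weights gives
$$G(\mathbf P_L,k\times P_{\rm N})\ge\frac1l\sum_{j\in L}G(l\times P_j,k\times P_{\rm N})=\sum_{j\in L}J_{k/l}(P_j,P_{\rm N}).$$
Lemma 1(a) now gives (4). This argument holds for arbitrary distributions.

For sharpness, take $P_{\rm N}=(1,0)$ and $P_j=(1-\epsilon,\epsilon)$ for all $j\in\mathcal B$. Then $G_{\mathcal C}=\epsilon\psi(l)+O(\epsilon^2)$ and $J(P_j,P_{\rm N})=\epsilon\psi(1)+O(\epsilon^2)$. By continuity, $P_{\rm N}$ may be perturbed to have the same support as $P_j$.

*(ii)* By (4) and this example, the identity holds for all $\mathbf P$ if and only if $\psi(l)\ge\psi(1)$ for $1\le l\le T$. By concavity this means $\psi(T)\ge\psi(1)$, which is (5).

*(iii)* This is the case $\mathbf Q=\mathbf P$ of the next lemma. Here $o(1)$ denotes a quantity that vanishes as $M\to\infty$, uniformly in $T$, $\mathcal X$ and the distributions. We write $N-i+j$ for $(N\setminus\{i\})\cup\{j\}$.

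**Lemma 3.** *Let $M\ge M_0$, $|N|=m$ and $\mathcal B=[M]\setminus N$. Suppose that*
$$g:=\min_{i\in N,\,j\in\mathcal B}G(\mathbf Q_{N-i+j})>0\qquad\text{and}\qquad G(\mathbf Q_N)\le g/\log^2M.$$

*(a) $h^2(Q_i,Q_j)\ge(1-o(1))\,g/\log m$ for all $i\in N$ and $j\in\mathcal B$.*

*(b) If $U$ minimizes $G(\mathbf Q_U)$ among $m$-sets other than $N$, then $U\cap\mathcal B\in\mathcal L(\mathcal B,\mathbf Q)$.*

*Proof.* Put $u:=g/\log m$, so that $G(\mathbf Q_N)=o(u)$. For $j\in\mathcal B$, (G1) and (G3) give
$$g\le G(\mathbf Q_{N+j})=G(\mathbf Q_N)+J_m(Q_j,\bar Q_N).$$
By Lemma 1(a),
$$J(Q_j,\bar Q_N)\ge(1-o(1))g.\tag{9}$$
Lemma 1(b) then gives $h^2(Q_j,\bar Q_N)\ge(1-o(1))u$. For $i\in N$, we have $h^2(Q_i,\bar Q_N)\le G(\mathbf Q_N)=o(u)$. This proves (a).

Next apply Lemma 1(c) with $a=m/\log^2m$. Here $J_{9a}\le J$, and $J_a\ge(1-o(1))J$ by Lemma 1(a). Hence
$$h^2(R,R')\le2g/m\ \Longrightarrow\ \sqrt{J(A,R')}\ge(1-o(1))\sqrt{J(A,R)}-o(\sqrt u).\tag{10}$$

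Let $L=U\cap\mathcal B$ and $K=U\cap N$ have sizes $l$ and $k$. Note that $G(\mathbf Q_U)\le g$ and $k\ge m-T\ge1$. If $l=1$, then $L$ is listed.

Suppose that $2\le l\le m/2$. By convexity, $kD(\bar Q_K\|\bar Q_N)\le G(\mathbf Q_N)\le g$, so $h^2(\bar Q_K,\bar Q_N)\le2g/m$. By (9) and (10), $J(Q_j,\bar Q_K)\ge(1-o(1))g$ for $j\in L$. Then (3) and (4) give
$$G(\mathbf Q_U)\ge(1-o(1))\frac{\psi(l)}{\psi(1)}\,g\ge(2-o(1))g,$$
a contradiction.

It remains to treat $l>m/2$. Put $O=\mathcal B\setminus L$, which we may assume is nonempty. Fix $i_0\in K$ and let $R=\bar Q_{U-i_0}$. Then
$$\sum_{i\in U-i_0}D(Q_i\|R)\le g.\tag{11}$$
So some $c\in L$ has $h^2(Q_c,R)\le2g/m=o(u)$. By (a),
$$h^2(Q_i,R)\ge(1-o(1))u\qquad\text{for all }i\in K.\tag{12}$$
By (G3), adding an index $j$ to $U-i_0$ raises $G$ by $J(Q_j,R)$. Minimality of $U$, Lemma 1(b) and (12) therefore give
$$J(Q_j,R)\ge J(Q_{i_0},R)\ge(1-o(1))u\qquad\text{for }j\in O.$$
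By (10), $v:=\min_{j\in O}J(Q_j,Q_c)\ge(1-o(1))u$.

Let $L':=\{j\in L:J(Q_j,Q_c)\ge v\}$. Applying (10) in the other direction gives $D(Q_j\|R)\ge J(Q_j,R)\ge(1-o(1))u$ for $j\in L'$. Together with (11) and (12), this yields
$$|L'|+k-1\le(1+o(1))\log m.$$
Since $|O|=k-(m-T)\le k-1$, we get $|L'\cup O|\le\lfloor\log_2m\rfloor$. Every other $j\in\mathcal B$ has $J(Q_j,Q_c)<v$. Hence $O\subseteq\mathcal F_c$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The operation count was given in Section II-C.

*Validity.* For $M<M_0$, apply Lemma 2(a) directly. Otherwise, suppose that $\Phi_n$ outputs $\mathrm H_{\mathcal B}$. By (3), $G(\mathbf Q_U)>\lambda'$ for every $m$-set $U$ such that $U\cap\mathcal B$ is listed. In particular $g>\lambda'$, so $G(\mathbf Q_N)\le\theta\le g/\log^2M$. By Lemma 3(b), the minimizing $U\ne N$ is among those checked. Thus all scores other than that of $\mathcal B$ exceed $\lambda'$, and Lemma 2(a) applies.

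*False rejects.* If $|\mathcal B|<T$, part (i) follows from (1) and part (ii) is trivial. So let $|\mathcal B|=T$ and $N=[M]\setminus\mathcal B$. We claim that if $\Phi_n$ rejects and $G_{\mathcal B}(\mathbf Q)\le\theta$, then
$$\min_{\mathcal C\ne\mathcal B}G_{\mathcal C}(\mathbf Q)\le\lambda'+G_{\mathcal B}(\mathbf Q)\qquad\text{and}\qquad D(\mathbf Q\|\mathbf P)\ge\mathrm{LD}_{\mathcal B}(\lambda',\mathbf P).\tag{13}$$
This is immediate for $\Psi_n$, so let $M\ge M_0$.

Suppose that $\gamma(L,K)>\lambda'$ for all nonempty $L\subseteq\mathcal B$ and all $K\subseteq N$ of size $m-|L|$. By (3), every $m$-set other than $N$ has $G>\lambda'$, so Lemma 3 applies. For $i\in N$ and $j\in\mathcal B$, it gives
$$J_1(Q_i,Q_j)\ge\tfrac12h^2(Q_i,Q_j)\ge(\tfrac12-o(1))\lambda/\log m>\theta.$$
For $i,j\in N$, we have $J_1(Q_i,Q_j)\le G(\mathbf Q_N)\le\theta$. Step 1 therefore selects $N$ and Step 3 accepts, a contradiction.

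Hence some $\gamma(L,K)\le\lambda'$. The first part of (13) follows from (3) and $G(\mathbf Q_K)\le G(\mathbf Q_N)$. For the second part, obtain $\mathbf Q'$ by replacing each $Q_i$, $i\in K$, with $\bar Q_K$. By (3) and (G3), both $G(\mathbf Q'_{L\cup K})$ and $G(\mathbf Q'_N)$ are at most $\lambda'$. Since $P_i=P_{\rm N}$ on $K$, convexity gives $D(\mathbf Q'\|\mathbf P)\le D(\mathbf Q\|\mathbf P)$. This proves (13).

Part (ii) follows from (8), (13) and $D(\mathbf Q\|\mathbf P)\ge G_{\mathcal B}(\mathbf Q)$.

For part (i), let $\mathcal E:=\{\min_{\mathcal C\ne\mathcal B}G_{\mathcal C}(\mathbf Q)\le\lambda+3\delta_n\}$. By (8), $\mathbb P_{\mathcal B}\{G_{\mathcal B}(\mathbf Q)>2\delta_n\}\le1/n$. Since $2\delta_n\le\theta$, (13) gives $\zeta_{\mathcal B}(\Phi_n)\le\mathbb P_{\mathcal B}(\mathcal E)+1/n$. On $\mathcal E$, Lemma 2(b) shows that $\phi_n$ outputs $\mathrm H_{\mathcal B}$ with conditional probability at most $1/n$. Therefore
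$$\mathbb P_{\mathcal B}(\mathcal E)\le\zeta_{\mathcal B}(\phi_n)+\beta_{\mathcal B}(\phi_n)+1/n\le\zeta_{\mathcal B}(\phi_n)+2/n.\qquad∎$$

*Corollary 1.* By concavity in the weights, $G(\mathbf Q_{L\cup K})$ is at least the average of $G(l\times Q_j,(m-l)\times Q_i)$ over $(i,j)\in K\times L$. Each term is concave in $l$. So (6) certifies all sets with $2\le l\le T$, and Lemma 2(a) gives validity. There are $O(M^2)$ divergences to compute.

As $n\to\infty$, the first step finds the true $N$ with probability tending to one. By (5) and the strict form of Lemma 1(a), the left side of (6) converges in probability to a value strictly above $\mathrm{GD}$. So (6) holds with probability tending to one. Finally, if a singleton fails Step 3 and $G_{\mathcal B}(\mathbf Q)\le2\delta_n$, then $\mathcal E$ occurs by (3). The bound on $\mathbb P_{\mathcal B}(\mathcal E)$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

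We use the following result of Berman and Karpinski [14]. For some constant $\epsilon_0>0$, given a graph of maximum degree three on $\nu$ vertices and a number $c_0$, it is NP-hard to distinguish maximum cut at least $c_0+\epsilon_0\nu$ from maximum cut at most $c_0$. Asymptotic notation below refers to $\nu\to\infty$. Small graphs are solved directly.

**Step 1: A sign matrix.** Properly color the edge set $E$ with five colors, greedily. Choose $t$ with $\nu<2^t\le2\nu$, and assign distinct nontrivial characters $\chi_v$ of $\mathbb F_2^t$ to the vertices.

Define a $\pm1$ matrix $W$ with columns indexed by vertices and $\kappa=5\cdot2^t$ rows $e=(\text{color},z)$, $z\in\mathbb F_2^t$. For each edge $uv$ of that color with $u<v$, put $W_{eu}=\chi_u(z)=-W_{ev}$. For all other vertices, put $W_{ev}=\chi_v(z)$.

Write $\langle\cdot\rangle$ for the average over rows. Every column has average zero, and orthogonality gives
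$$F(y):=\langle(Wy)_e^2\rangle=\sum_vy_v^2-\tfrac25\sum_{uv\in E}y_uy_v.$$
On sign vectors, $F(y)=\nu-\frac25|E|+\frac45\,\mathrm{cut}(y)\le2\nu$. By convexity, the maximum $F^*$ over sign vectors is also the maximum over $[-1,1]^\nu$. Hence, for a fixed integer $r\ge3$ and $s:=1/r$, it is NP-hard, given $\tau=O(\nu)$, to distinguish
$$\text{YES: }F^*\ge\tau+3s\nu\qquad\text{from}\qquad\text{NO: }F^*\le\tau-3s\nu.$$

**Step 2: The instance.** Let $\Delta\in\{1,\nu\}$ and set
$$k=\nu+\Delta,\qquad m=k\nu^{3r},\qquad T=m-\Delta,\qquad M=m+T,$$
$$w=m^{-3},\qquad q=\nu^{-2}=\nu(k/m)^s,\qquad p=1+\frac{s\nu}{2m},\qquad\eta=\frac{\nu^3}{m^2}.$$
The choice $\Delta=1$ gives $M=2T+1$. The choice $\Delta=\nu$ gives (5), since $\log T=O(\log\nu)$. Note that $m\ge\nu^{10}$ and $\eta=o(\nu/m)$.

The alphabet consists of the rows and two further letters, $*$ and $\circ$. Fix a set $\mathcal B$ of $T$ outliers, with complement $N$. Label $2\nu$ of the outliers by *literals* $(v,\xi)$, $\xi=\pm1$, and call the other outliers *plain*. The literal $(v,\xi)$ *misses* row $e$ if $\xi W_{ev}=1$. Each literal thus misses half of the rows. No other sequence misses any row.

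Say that a sequence has profile $(x,z)$ if its distribution puts mass $wx$ on $*$, mass $wz/\kappa$ on each row it does not miss, and all remaining mass on $\circ$. Define $\mathbf P$ and $\mathbf Q$ by these profiles:

| Sequences | $\mathbf P$ | $\mathbf Q$ |
|---|---|---|
| All outliers | $(0,p)$ | $(0,1)$ |
| A fixed set $K\subset N$ of size $k$ | $(\nu,p)$ | $(q,1)$ |
| $N\setminus K$ | $(\nu,p)$ | $(\nu,p)$ |

Put
$$\mu:=q\psi(k)+\frac\nu2-\frac{\nu^2+\tau}{8m}=\frac\nu2+o(1).$$
Choose a rational $\lambda$ with $|\lambda/w-\mu|\le\eta$. Choose $n\ge6$, polynomial in $\nu$, such that $\mathbf Q$ consists of $n$-types and $\delta_n,\rho_n\le w\eta$. The reduction runs the test on uniformly random sequences of types $\mathbf Q$ and answers YES if the test rejects.

By (2), the letter $\circ$ contributes $O(mw^2\nu^2)=O(w\eta)$ to $D(\mathbf Q\|\mathbf P)$ and to every score at $\mathbf Q$. The rows contribute $w(k+T-\nu)\,d(1\|p)=wm\,d(1\|p)$ to $D(\mathbf Q\|\mathbf P)$, and $*$ contributes $wk\,d(q\|\nu)$. Hence
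$$D_0:=\frac{D(\mathbf Q\|\mathbf P)}w=k(\nu-q)-sq\psi(k)+\frac{s^2\nu^2}{8m}+O(\eta)\le k\nu+o(1).\tag{14}$$

For an $m$-set $U$, let $b$ be its number of literals, and let $y_v$ be the sum of $\xi$ over $(v,\xi)\in U$. The number of members of $U$ that miss row $e$ is $b_e=(b+(Wy)_e)/2$. Thus
$$\langle b_e\rangle=b/2,\qquad\langle b_e^2\rangle=(b^2+F(y))/4.\tag{15}$$

**Step 3: In a YES instance the test rejects.** For a sign vector $y$, let $U_y$ consist of $K$, all plain outliers and the literals $(v,y_v)$. It has $m$ elements. Using $\psi(m-j)=j-j^2/(2m)+O(j^3/m^2)$ and (15),
$$\frac{G(\mathbf Q_{U_y})}w=q\psi(k)+\langle\psi(m-b_e)\rangle+O(\eta)=\mu+\frac{\tau-F(y)}{8m}+O(\eta).$$
If $y$ maximizes $F$, both $U_y$ and $U_{-y}$ therefore have $G\le\lambda-2\delta_n$. Apply Lemma 2(b) to their complements. The test rejects with probability at least $1-2/n\ge2/3$.

**Step 4: In a NO instance,**
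$$\mathrm{LD}_{\mathcal B}(\lambda+\rho_n,\mathbf P)\ge D(\mathbf Q\|\mathbf P)+\frac{ws^2\nu}{10m}.\tag{16}$$
Let $\mathbf Q'$ be feasible for the left side, with $D(\mathbf Q'\|\mathbf P)<\infty$. Then some $m$-set $U\ne N$ has $G(\mathbf Q'_U)\le w(\mu+2\eta)$. Let $k'=|U\cap N|\le m-1$, and define $b,y,b_e$ as above.

Consider a letter that has $\mathbf P$-mass $\pi$ for $a$ members of $U$ and mass zero for the others. Those others also have $\mathbf Q'$-mass zero. Let $x$ be the mean $\mathbf Q'$-mass of the $a$ members. For $\sigma>0$, convexity shows that the letter contributes to $D(\mathbf Q'\|\mathbf P)+\sigma G(\mathbf Q'_U)$ at least
$$a\,d(x\|\pi)+\sigma ax\log\frac ma\ \ge\ \pi\,\omega_\sigma(a),\qquad\omega_\sigma(a):=a\big(1-(a/m)^\sigma\big).$$
The last inequality is minimization over $x$. Summing over $*$ and the rows, and dropping the nonnegative contribution of $\circ$, gives
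$$\frac{D(\mathbf Q'\|\mathbf P)}w\ge\nu\,\omega_\sigma(k')+p\,\langle\omega_\sigma(m-b_e)\rangle-\sigma(\mu+2\eta).\tag{17}$$
The first two terms are nonnegative. For $\sigma=\nu^3$ and $0\le j\le2\nu$, we have $\omega_\sigma(m-j)=\sigma j+O(\nu^8/m)=\sigma j+o(1)$. Four cases cover all $U$.

*Case 1: $b\ge\nu+1$.* Take $\sigma=\nu^3$. By (15), the right side of (17) is at least $\sigma(\frac12-o(1))$.

*Case 2: $k'\ge m-k$.* Take $\sigma=\nu^3$. The first term is at least $\nu(\sigma-o(1))$, so the right side is at least $\sigma(\frac\nu2-o(1))$.

*Case 3: $k+1\le k'\le m-k-1$.* Take $\sigma=1$. Since $\omega_1(k')\ge\omega_1(k+1)$, the right side is at least $k\nu+\frac\nu2-o(1)$.

By (14) and $k\le2\nu$, each of these three bounds exceeds $D_0+1$.

*Case 4: $b\le\nu$ and $k'\le k$.* There are only $T-2\nu=m-k-\nu$ plain outliers, so $b=\nu$ and $k'=k$. Take $\sigma=s$. Then $\nu\omega_s(k)=k(\nu-q)$. Also $\omega_s(m-j)=sj-s(1+s)j^2/(2m)+O(\eta)$ for $0\le j\le2\nu$, so (15) gives
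$$p\,\langle\omega_s(m-b_e)\rangle=\frac{s\nu}2+\frac{s^2\nu^2}{4m}-\frac{s(1+s)(\nu^2+F(y))}{8m}+O(\eta).$$
Substitute into (17) and subtract (14). The terms in $\nu^2/m$ cancel, leaving
$$\frac{D(\mathbf Q'\|\mathbf P)}w-D_0\ge\frac{s\,(\tau-(1+s)F(y))}{8m}-O(\eta)\ge\frac{s^2\nu}{8m}-O(\eta).$$
Here we used $F(y)\le F^*\le\min\{\tau-3s\nu,2\nu\}$. This proves (16).

**Step 5: In a NO instance the test does not reject.** The entries of $\mathbf P$ do not have a common support, so mix each of them with a small amount of the uniform distribution. As this amount tends to zero, $D(\mathbf Q\|\cdot)$ converges to $D(\mathbf Q\|\mathbf P)$. Moreover, $\mathrm{LD}_{\mathcal B}(\lambda+\rho_n,\cdot)$ is lower semicontinuous, because $D$ is jointly lower semicontinuous and the feasible set is compact. So some $\tilde{\mathbf P}$ allowed under $\mathrm H_{\mathcal B}$ satisfies (16) with $20m$ in place of $10m$. The reduction does not need to compute $\tilde{\mathbf P}$.

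Applying (7) and (8) to $\tilde{\mathbf P}$ gives
$$\Pr\{\text{reject}\mid\text{types }\mathbf Q\}\le\exp\Big(-nw\Big(\frac{s^2\nu}{20m}-2\eta\Big)\Big)\le e^{-2nw\eta}\le e^{-2}<\frac13,$$
because $nw\eta\ge n\delta_n\ge1$.

The reduction thus solves an NP-hard gap problem in randomized polynomial time with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
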